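# Existence of Temporal Logic Controllers for Integrators with Rectangular Inputs and Disturbances: Decidable in the Plane, Undecidable in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks from which states a linear temporal logic formula can be enforced on a sampled integrator $x^+=x+u+w$ with input $u$ and disturbance $w$. Inputs and disturbances range over full-dimensional axis-parallel boxes, the workspace is bounded, obstacles and labelled regions are arbitrary polyhedral sets, and all data are rational. It is shown that in the plane this set of states is polygonal and can be computed exactly, for every formula and without any robustness margin. No finite quotient serving all formulas can give this result, because robust stutter bisimulation may have infinitely many classes on such systems. The proof instead bounds the number of lines needed to describe the winning sets of an infinite parity game. The restriction to the plane is necessary. In three dimensions, for any centred disturbance cube of positive size and any larger centred input cube, there are a fixed labelling and a fixed formula without the next operator for which the set is undecidable. For safety formulas the planar algorithm also produces the most permissive controller; for other formulas it decides whether a controller exists.

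## 1 Introduction

*Formal synthesis* starts from a model of a plant and a specification, often written in *Linear Temporal Logic* (LTL; Baier and Katoen, 2008), and looks for a controller that meets the specification under all disturbances. When the search fails, the designer needs to know whether the specification is impossible or the method was too coarse. Only an exact method can always tell these cases apart.

The usual route to exactness is a finite *quotient* of the state space. Bisimulation quotients are exact, but they are known to be finite only for restricted dynamics (Alur et al., 2000). Mohajerani et al. (2021) obtain coarser quotients by giving up the next operator. Krook et al. (2022) carry this idea over to systems with disturbance through *robust stutter bisimulation*. They illustrate it on a planar robot $x^+=x+u+w$, with square input and disturbance sets, that moves around a polygonal obstacle. Their refinement algorithm stops on this example, but has no termination guarantee for infinite state spaces. This leaves open whether the existence of a controller can be decided at all, even for robots of this kind.

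Approximate abstractions (Pola and Tabuada, 2009) and robustly complete methods (Liu, 2017; Li and Liu, 2018) cover much richer dynamics, but they answer the question only up to a margin. The closest exact results concern *rectangular* systems (Henzinger and Kopke, 1999; Henzinger et al., 1999). They rest on finite quotients and need axis-parallel regions, so a single slanted wall is outside their scope. Henzinger and Kopke also prove undecidability beyond the rectangular class, and Le Roux et al. (2016) prove it for safety games with general polyhedral moves.

In continuous time, reachability under piecewise constant derivatives is decidable in two dimensions and undecidable in three (Asarin et al., 1995). Planar decidability extends to polygonal differential inclusions (Asarin et al., 2001) and to monotonic linear hybrid automata without resets (Prabhakar et al., 2008). These results concern a single player, and the first two depend on trajectories that do not cross themselves. A sampled robot jumps, faces an opponent, and may be required by its specification to cross its own path.

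This paper shows that, for planar integrators with rectangular inputs and disturbances in a bounded rational polygonal workspace, the exact set of states from which an LTL formula can be enforced is computable. The rectangles may vary between regions, the input need not dominate the disturbance, and the next operator is allowed. Two further results show the limits. First, robust stutter bisimulation can have infinitely many classes for the very dynamics used by Krook et al. Second, the same dynamics in three dimensions make the problem undecidable, however small the positive disturbance bound is.

The main difficulty lies at points where slanted lines cross. The game is invariant under scaling around such a point, so its winning sets might have infinitely many corners that accumulate there. This is ruled out by two ways of transferring strategies between states, one by sliding and one by reflection. The second is inspired by the method of moving planes (Gidas et al., 1979) and by reflection coupling (Lindvall and Rogers, 1986).

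Section 2 fixes notation, and Section 3 states the problem and the main results. Sections 4–6 develop the planar algorithm. Section 7 gives the two negative examples, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Transition systems and controllers

A *transition system* $G=\langle S,\Sigma,\delta,AP,L\rangle$ has states $S$, inputs $\Sigma$, transitions $\delta\subseteq S\times\Sigma\times S$, and a labelling $L\colon S\to2^{AP}$. It is *deadlock-free* if every state has an outgoing transition. A *controller* is a map $C\colon S^+\to2^\Sigma$. It *permits* a path $s_0s_1\cdots$ if each step is a transition $(s_i,u_i,s_{i+1})$ with $u_i\in C(s_0\cdots s_i)$.

### 2.2 Linear Temporal Logic

LTL formulas are interpreted over the label sequences of infinite paths. The until operator is written $\mathcal U$, and $\mathrm{LTL}_{\setminus\circ}$ is the fragment without next. Every formula can be translated effectively into a deterministic parity automaton (Piterman, 2007).

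**Definition 1.** A controller *enforces* $\varphi$ from $s$ if every permitted finite path from $s$ has a permitted extension, and every permitted infinite path from $s$ satisfies $\varphi$. The set of states from which some controller enforces $\varphi$ is $\mathcal{EC}_G(\varphi)$.

For deadlock-free systems this set agrees with that of Krook et al. (2022). Only one property of their relation is needed here.

**Theorem 1** (Krook et al., 2022). *Let $G$ be deadlock-free and let $\varphi$ be an $\mathrm{LTL}_{\setminus\circ}$ formula. Then $\mathcal{EC}_G(\varphi)$ is a union of classes of every robust stutter bisimulation on $G$.*

### 2.3 Parity games

A *parity game* is played by *Control* and *Disturbance* on a possibly infinite graph. Each position has an owner and one of finitely many integer priorities. Some positions are *final*: they end the play and have a prescribed winner. Elsewhere the owner chooses a move, and loses if there is none. Control wins an infinite play if the largest priority occurring infinitely often is even. From each position one player, its *winner*, has a winning strategy (Zielonka, 1998). The assignment of winners to positions is the *solution* of the game.

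### 2.4 Polyhedral sets

A set is *polyhedral*, or *polygonal* in the plane, if it is a finite Boolean combination of half-spaces with rational coefficients. It need not be convex, closed, or full-dimensional. *Linear arithmetic* is the first-order theory of $(\mathbb R,+,<,1)$. It has effective quantifier elimination (Ferrante and Rackoff, 1975), so the sets that it defines are computable polyhedral sets.

## 3 Exact analysis of systems with disturbance

A *move set* is a non-empty finite union of rational points and of compact axis-parallel boxes with rational corners and non-empty interior.

**Definition 2.** A *robot model* of dimension $d$ consists of a bounded polyhedral workspace $X\subseteq\mathbb R^d$, partitioned into polyhedral regions $X_1,\dots,X_r$. Each region $X_j$ has a label $L_j\subseteq AP$ and move sets $U_j$ and $W_j$. The associated transition system has state set $X$ and transitions

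$$(x,\;u,\;x+u+w)\qquad\text{for } x\in X_j,\ u\in U_j,\ w\in W_j \text{ with } x+u+W_j\subseteq X .$$

Thus an input is *admissible* only if no disturbance can push the robot out of the workspace. The definition covers quantised inputs and region-dependent drift. The example of Krook et al. (2022) has $U_j=[-0.6,0.6]^2$ and $W_j=[-0.3,0.3]^2$.

**Exact Enforcement Problem.** *Given a robot model $G$ and an LTL formula $\varphi$, compute $\mathcal{EC}_G(\varphi)$.*

The main result solves this problem in the plane.

**Theorem 2.** *Let $G$ be a robot model of dimension two, and let $\varphi$ be an LTL formula or a deterministic parity automaton. Then $\mathcal{EC}_G(\varphi)$ is polygonal and can be computed from $G$ and $\varphi$. In particular, it is decidable whether a controller enforces $\varphi$ from all states of a given polygonal set.*

A formula is a *safety* formula if every violating label sequence has a prefix all of whose extensions are violating.

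**Corollary 3.** *If $\varphi$ in Theorem 2 is a safety formula, then one can compute a most permissive controller that enforces $\varphi$ from $\mathcal{EC}_G(\varphi)$. It has finite memory and is described by linear inequalities.*

Call a robot model *standard* with bounds $\bar u,\bar w$ if its workspace is $[-2(\bar u+\bar w),2(\bar u+\bar w)]^d$ and every region has $U_j=[-\bar u,\bar u]^d$ and $W_j=[-\bar w,\bar w]^d$. For $\bar u>\bar w$ such a model is deadlock-free.

**Proposition 4.** *For all rational $\bar u>\bar w>0$, there is a standard robot model of dimension two on which every robust stutter bisimulation has infinitely many classes.*

**Theorem 5.** *For all rational $\bar u>\bar w>0$, there are a standard robot model $G$ of dimension three and an $\mathrm{LTL}_{\setminus\circ}$ formula $\varphi$ such that membership of rational points in $\mathcal{EC}_G(\varphi)$ is undecidable.*

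Both constructions use line segments among the labelled regions.

## 4 Order games

As for timed automata (Alur and Dill, 1994), a state can be split into integer and fractional parts. Scale the model so that all corners and points in the move sets are integral. Let $l<h$ be integers, and write $t=z+\xi$ and $t'=z'+\xi'$ with $z,z'\in\mathbb Z$ and $\xi,\xi'\in[0,1)$. Then $t'-t\in[l,h]$ if and only if

$$l<z'-z<h,\quad\text{or}\quad z'-z=l\text{ and }\xi'\ge\xi,\quad\text{or}\quad z'-z=h\text{ and }\xi'\le\xi. \tag{1}$$

So a move constrains fractional parts only through their order. This motivates the following games. A *box* is now any product of two non-empty intervals, which may be unbounded or single points. A *cone* is either $\{0\}$ or one of the nine sets $K_1\times K_2$ with $K_i\in\{(-\infty,0],\,[0,\infty),\,\mathbb R\}$.

**Definition 3.** An *order game* on a box $B$ is a parity game with positions $Q\times B$, where $Q$ is a finite set of *modes*. Owners and priorities depend only on the mode. There is a finite set of *edges* $(q,K,q')$, where $K$ is a cone. Such an edge allows the moves from a non-final $(q,x)$ to all $(q',x')$ with $x'\in(x+K)\cap B$.

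The geometry of the workspace enters only through the final positions. Fix a finite non-empty set $\mathcal L$ of lines, none of them axis-parallel.

**Definition 4.** Let $\Theta\subseteq\mathbb R$ be a finite set of *thresholds*. Two points are *$\Theta$-equivalent* if, for each line in $\mathcal L$ and each line $x_i=\theta$ with $i\in\{1,2\}$ and $\theta\in\Theta$, they both lie on it or lie on the same side of it.

- A game is *$m$-simple* on a box $B'$ if, for some $\Theta$ with $|\Theta|\le m$, equivalent points of $B'$ agree in every mode on whether the position is final and, if so, on its winner.
- Its solution is *$m$-simple* on $B'$ if, for some such $\Theta$, equivalent points of $B'$ have the same winner in every mode.

When $B'$ is not mentioned, it is the whole box of the game. Thresholds may be arbitrary real numbers.

**Proposition 6.** *From a planar robot model $G$ and a deterministic parity automaton $\varphi$, one can compute an $m$-simple order game on $[0,1)^2$, with rational lines and thresholds, with the following property. If Control's winning set in each mode is polygonal, then $\mathcal{EC}_G(\varphi)$ is polygonal and computable from these sets.*

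The construction is given in Appendix C.

## 5 Bounding the winning sets

The central step is a bound on the complexity of the solution that does not depend on where the thresholds are.

**Theorem 7.** *From $|Q|$, $m$, and a set $\mathcal L$ of rational lines, one can compute $N$ such that every $m$-simple order game on $[0,1)^2$ with modes $Q$ has an $N$-simple solution.*

The proof is local. Its starting point is that everything outside a box affects the inside through only a few thresholds. Throughout, let $e=18|Q|$.

**Lemma 8.** *Let an order game be $m$-simple on a sub-box $B'$. Then there is an $(m+e)$-simple order game on $B'$ with the same modes and edges, and with the same solution on $B'$. Positions that were final remain final.*

Nothing is assumed here about the game outside $B'$. If at most one line meets $B'$, the local game has so many symmetries that its solution must be simple.

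**Lemma 9.** *If an order game is $m$-simple on a box $B'$ that meets at most one line of $\mathcal L$, then its solution is $4(m+e+4)$-simple on $B'$. The thresholds can be taken to include the finite endpoints of the sides of $B'$.*

Both lemmas are proved in Appendix A. They do not cover a point $o$ where lines cross, since no finite family of such boxes covers a neighbourhood of $o$. In an open quadrant at $o$, the coordinates

$$a=\log|x_1-o_1|,\qquad b=\log|x_2-o_2| \tag{2}$$

turn the lines through $o$ into parallel lines and send $o$ to infinity. The change is monotone in each coordinate, so it turns order games into order games.

**Definition 5.** A *fan game* is an order game on $I\times I$, for a possibly unbounded interval $I$, whose lines are $b-a=\kappa$ for $\kappa$ in a finite non-empty set $\mathcal K$. Its *geometric constants* are rationals $k\ge3$ and $\gamma>0$ such that $|\kappa|<k$ for all $\kappa\in\mathcal K$ and distinct elements of $\mathcal K$ differ by at least $\gamma$.

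**Proposition 10.** *From $|Q|$, $m$, $k$, and $\gamma$, one can compute $N$ such that every $m$-simple fan game with these parameters has an $N$-simple solution. The bound does not depend on $I$.*

The proof, in Appendix B, studies how the winners vary along the diagonal. A disturbance of the pattern between two long uniform stretches could be slid sideways without changing the game, so it cannot exist. If there are no long uniform stretches, the player favoured by the largest priority can copy a winning strategy through a mirror. That player then wins too many positions, which is again a contradiction.

## 6 Computing the winning sets

Fixpoint iteration need not terminate on an infinite state space. Theorem 7 makes it unnecessary. A set described by $N$ thresholds is specified by $N$ real numbers and a finite table, so linear arithmetic can quantify over all candidates for a fixpoint at once.

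**Theorem 11.** *In an $m$-simple order game on $[0,1)^2$ with rational lines and thresholds, Control's winning set in each mode is polygonal and computable.*

The proof is in Appendix C. Theorem 2 follows from Proposition 6 and Theorem 11.

*Proof of Corollary 3.* For each automaton state $\rho$, compute the set $E_\rho$ of states from which the automaton started in $\rho$ can be enforced. The controller runs the automaton on the labels seen so far, including the current one. If the result is $\rho$ and the current state is $x\in X_j$, it allows exactly those $u\in U_j$ with $x+u+W_j\subseteq E_\rho$.

Any other admissible input allows a successor from which the remaining specification cannot be enforced. So no enforcing controller permits more paths. Starting in $\mathcal{EC}_G(\varphi)$, an allowed input always exists, and hence every $E_\rho$ encountered is non-empty. A violation of a safety formula would lead to a state $\rho$ with $E_\rho=\emptyset$. ∎

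## 7 Robot navigation examples

In this section and Appendix D, polyhedral sets serve as atomic propositions, and the regions are determined by their truth values.

Without disturbance, a standard robot has a finite stutter quotient in every dimension. It suffices to cut the regions into convex cells, because within a cell the robot can wait or travel between any two points. A disturbance changes this, since it lets the until operator express the next step.

**Lemma 12.** *Consider a standard robot model with $d\ge2$ and $\bar w>0$. Let $P$ be a segment and $H$ a closed polyhedral set disjoint from $P$. From $x\in P$, the formula $P\,\mathcal U\,(H\wedge\psi)$ can be enforced if and only if some admissible input has all its successors in $H\cap\mathcal{EC}_G(\psi)$.*

*Proof.* The successors under an input form a full-dimensional cube. If this cube is not contained in $H$, it has an open subset outside $H$. It then contains a point outside $H\cup P$, and a step to this point violates the formula. If the cube is contained in $H$, the formula holds exactly when $\psi$ holds from the successor. ∎

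### 7.1 A planar robot without a finite quotient

To prove Proposition 4, let $D=\bar u+\bar w$ and

$$\begin{aligned}
P_1&=\{(s,-s)\mid 0<s\le\bar w\}, & H_1&=\{x\mid x_1+x_2\ge2(\bar u-\bar w)\},\\
P_2&=\{(D+s,\,D-2s)\mid 0<s\le\bar w\}, & H_2&=\{x\mid 2x_1+x_2\le6\bar w\}.
\end{aligned}$$

From the point of $P_1$ with parameter $s$, the only input that guarantees $H_1$ is $(\bar u,\bar u)$. Its successors on $P_2$ have the parameters in $[s/2,s]$. From the point of $P_2$ with parameter $s$, the only input that guarantees $H_2$ is $(-\bar u,-\bar u)$. Its successors on $P_1$ have the parameters in $[s,2s]\cap(0,\bar w]$. So for $s<\bar w/2$, the largest parameter that the disturbance can produce in one round trip is $2s$.

Let $T$ be the part of $P_1$ with $s<\bar w/2$. Define $\varphi_0=T$ and

$$\varphi_{n+1}=T\wedge\Bigl(P_1\,\mathcal U\,\bigl(H_1\wedge\bigl(P_2\to(P_2\,\mathcal U\,(H_2\wedge(P_1\to\varphi_n)))\bigr)\bigr)\Bigr).$$

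By Lemma 12 and induction, $\varphi_n$ can be enforced from $(s,-s)\in P_1$ exactly when $2^ns<\bar w/2$. These formulas separate the points with $s=2^{-j}\bar w$, $j\ge1$, from one another. Proposition 4 now follows from Theorem 1. ∎

In particular, the refinement algorithm of Krook et al. (2022) does not terminate on this model, while Theorem 2 applies to each formula.

### 7.2 A robot in three dimensions

On a segment in space, the parameter $s$ is recorded in all three coordinates. A half-space requirement can force the input onto an edge of the input cube. Two coordinates then preserve $s$ exactly while the third is rewritten, and three such steps multiply $s$ by a constant. Together with the choices of the two players, this simulates a counter machine. Appendix D gives the construction and proves Theorem 5.

## 8 Conclusions

For integrators with rectangular inputs and disturbances in bounded rational polyhedral workspaces, the existence of an LTL controller is decidable in the plane and undecidable in space. In the plane, each formula has a polygonal set of enforcing states, although no finite partition need serve all formulas.

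Two matters are not settled here. The bounds are large, and no claim of efficiency is made. Also, beyond safety formulas, the algorithm identifies the states from which a controller exists but does not construct that controller. Doing so would require an effective measure of progress inside the winning sets.

## Appendix A. Localisation of order games

**Lemma A.1.** *In a parity game, make some positions final, each with its winner as the prescribed winner. Then delete some moves. Suppose that each deleted move from a non-final position either leads to a position lost by the mover, or has a remaining alternative from the same position that leads to a final position with the same winner. Then the solution is unchanged.*

*Proof.* The winner of a position follows a winning strategy of the original game. The play then visits only positions won by that player, so reaching a final position is a win. If the strategy prescribes a deleted move, the player takes the alternative and wins at once. An infinite play is also a play of the original strategy. ∎

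*Proof of Lemma 8.* Write $B'=B'_1\times B'_2$, and fix a mode $q$ and a non-zero cone $K=K_1\times K_2$. Let $Y$ be the set of points $y$ with $y_1\notin B'_1$ such that the owner of $q$ wins $(q',y)$ for some edge $(q,K,q')$.

For $y\in Y$, the truth of $y_1-x_1\in K_1$ is the same for all $x_1\in B'_1$. Hence the points $x\in B'$ for which $x+K$ meets $Y$ are given by a condition $x_2\in Z-K_2$, for some $Z\subseteq\mathbb R$. The set $Z-K_2$ is empty, a half-line, or $\mathbb R$, so one threshold describes it. One more threshold deals with targets that have $y_2\notin B'_2$.

Thus $18|Q|$ thresholds describe the non-final positions whose owner has a winning move out of $B'$. Make these positions final and won by their owner. All other moves out of $B'$ are lost by the mover, and Lemma A.1 allows them to be deleted. ∎

*Proof of Lemma 9.* Pass to the game on $B'$ given by Lemma 8. Let $\Theta_0$ consist of its thresholds and the finite endpoints of the sides of $B'$. Let $x_2=g(x_1)$ be the line that meets $B'$, or any line of $\mathcal L$ if there is none. Put $\Theta_1=\Theta_0\cup g^{-1}(\Theta_0)$ and $\Theta=\Theta_1\cup g(\Theta_1)$. Then $|\Theta|\le4(m+e+4)$.

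Let $h$ be an increasing bijection of $\mathbb R$ that fixes $\Theta_1$ pointwise, and consider

$$(x_1,x_2)\mapsto\bigl(h(x_1),\;g\circ h\circ g^{-1}(x_2)\bigr).$$

This map is increasing in each coordinate, so it preserves the relations $x'\in x+K$. It also preserves $B'$, the comparisons with $\Theta_0$, and the position relative to the line. It is therefore an automorphism of the game and preserves winners.

If $x$ and $y$ are $\Theta$-equivalent, then the pairs $(x_1,g^{-1}(x_2))$ and $(y_1,g^{-1}(y_2))$ are ordered in the same way, both internally and relative to $\Theta_1$. So some such $h$ maps the first pair to the second. ∎

## Appendix B. Proofs for fan games

Fix $Q$, $\mathcal K$, $k$, and $\gamma$. For $x=(a,b)$ let $\ell(x)=b-a$. The *bands* are the lines $\ell=\kappa$ with $\kappa\in\mathcal K$, and the components of the complement of these lines. Each band corresponds to an interval of values of $\ell$. An $m$-simple game is considered together with a fixed set of at most $m$ thresholds. All intervals below are subintervals of $I$, and $J^2$ means $J\times J$.

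**Lemma B.1.** *There is a bound $c(\lambda)$, computable from $m$, $|Q|$, $\gamma$, and $\lambda$, such that the solution of every $m$-simple fan game is*

1. *$c(\lambda)$-simple on each box with sides of length at most $\lambda$;*
2. *$3c(k)$-simple on $J\times J'$, for all disjoint intervals $J$ and $J'$.*

*Proof.* A box with sides shorter than $\gamma/2$ meets at most one line. By Lemma 9, the first claim holds with $c(\lambda)=4(m+e+4)(\lfloor2\lambda/\gamma\rfloor+1)^2$.

For the second claim, suppose by symmetry that $J$ lies to the left of $J'$. Every point with $a\le\sup J-k$ or $b\ge\inf J'+k$ has $\ell\ge k$. So $J\times J'$ splits into one box with sides at most $k$ and at most two boxes that meet no line. ∎

**Definition B.1.** An interval $J$ is *calm* if, on $J^2$, the winner depends only on the mode and the band. The supremum of the number of pairwise disjoint non-calm subintervals of $J$ is $\nu(J)$.

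If the solution is described on $J^2$ by a set of thresholds, then every non-calm subinterval of $J$ contains one of them. Hence

$$\nu(J)\le c(\lambda)\quad\text{whenever $J$ has length at most }\lambda. \tag{B.1}$$

### B.1 Sliding

Let $\lambda_0=18k\,(12c(k)+1)$.

**Lemma B.2.** *Consider an $m$-simple fan game and an interval $J$ that contains none of its thresholds. Let $J_1,J_2\subseteq J$ be disjoint calm open intervals of length $\lambda_0$, with $J_1$ to the left of $J_2$. Then $[\sup J_1,\inf J_2]$ is calm.*

*Proof.* Apply Lemma B.1(2) to the boxes $J_i\times J'$ and $J'\times J_i$, where $J'$ is a component of $I\setminus J_i$. For each $i$ this gives at most $12c(k)$ thresholds. Some open subinterval of $J_i$ of length $18k$ avoids them all. Let $t_i$ be its midpoint, and put

$$S_i=(t_i-8k,\,t_i+8k),\qquad T_i=(t_i-2k,\,t_i+2k).$$

Then the following holds.

> (∗) Two points in the same band have the same winners if, in each coordinate, they either agree or lie in the same $S_i$.

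If the points lie in some $J_i^2$, this follows from calmness. Otherwise, change one coordinate at a time. Each change takes place inside one of the above boxes and crosses no threshold. It also preserves the band, because the two coordinates are at least $k$ apart.

Fix $\tau\in(0,1)$. Let $h$ be the increasing bijection of $\mathbb R$ that is the identity outside $(t_1-1,t_2+1)$, equals $t+\tau$ on $[t_1+1,t_2-1]$, and is affine on the two remaining intervals. The map $\hat h(a,b)=(h(a),h(b))$ is a bijection of $I^2$. It preserves the relations $x'\in x+K$ and the comparisons with the thresholds of the game.

Call $x$ *exceptional* if $x$ and $\hat h(x)$ lie in different bands. In that case $|\ell(x)|<k+1$, and $h$ displaces the two coordinates by different amounts. The interval between the coordinates therefore meets some $(t_i-1,t_i+1)$. As $k\ge3$, both $x$ and $\hat h(x)$ lie in $T_i^2$.

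Let $\Gamma=[t_1+7k,\,t_2-7k]$, and call a point *inner* if it has a coordinate in $\Gamma$. An inner point is not exceptional, so it agrees with its image on which positions are final and on their prescribed winners. A point that is neither inner nor exceptional has the same winners as its image, by (∗).

Next, moves into $T_i^2$ are dispensable. Let $z$ have a coordinate in $\Gamma\cup(\Gamma+\tau)$, and let $z'\in(z+K)\cap T_i^2$. Then $K\neq\{0\}$. Both points $z'\pm(4k,4k)$ satisfy the constraint of $K$ in that coordinate, because that coordinate of $z$ lies outside $[t_i-6k,t_i+6k]$. At least one of them also satisfies the constraint in the other coordinate. This point has the same winners as $z'$ by (∗). It lies outside $T_1^2\cup T_2^2$ and has no coordinate in $\Gamma\cup(\Gamma+\tau)$.

Now form two games. In the first, make all positions at non-inner points final with their winners, and remove the exceptional points. In the second, do the same with the images of these two sets under $\hat h$. By the previous paragraph and Lemma A.1, neither operation changes any winner. The map $\hat h$ is an isomorphism from the first game to the second. Consequently, $x$ and $x+(\tau,\tau)$ have the same winners for all $x\in\Gamma^2$ and $\tau\in(0,1)$.

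It remains to deduce that the interior $\Gamma^\circ$ is calm. On a band that is a line, this is immediate. Let $x\in(\Gamma^\circ)^2$ lie in an open band, and take a small open box around $x$ that meets no line. By Lemma 9, the solution on this box is described by finitely many thresholds. For some small $\tau$, the point $x+(\tau,\tau)$ lies in the box and avoids them. The winners are then constant near this point, and hence near $x$. The intersection of the band with $(\Gamma^\circ)^2$ is connected, so the winners are constant on it. Finally, $[\sup J_1,\inf J_2]\subseteq\Gamma^\circ$. ∎

### B.2 Reflection

Let $K^+=(-\infty,0]\times[0,\infty)$ and $K^-=-K^+$. A move in $K^+$ that changes the point increases $\ell$, and such a move in $K^-$ decreases $\ell$. The reflection $\sigma(a,b)=(-b,-a)$ preserves $\ell$, $K^+$, and $K^-$. Write $v\preceq x$ if $v$ and $x$ lie in the same band and, coordinatewise,

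$$v\le x\quad\text{and}\quad\sigma(v)\le x .$$

**Lemma B.3.** *Let $v\preceq x$.*

1. *For each $v'\in v+K^+$, there is $x'\in x+K^+$ with $v'\preceq x'$ and $\ell(x')=\max(\ell(x),\ell(v'))$.*
2. *For each $x'\in x+K^+$ with $x'\notin v+K^+$, there is $v'\in v+K^+$ with $v'\preceq x'$ and $\ell(v')=\max(\ell(v),\ell(x'))$.*

*The same holds with $K^-$ and $\min$ in place of $K^+$ and $\max$.*

*Proof.* (1) Take $x'=(x_1,\;x_1+\max(\ell(x),\ell(v')))$. Either $\ell(x')=\ell(v')$, or $x'=x$ and $\ell(v)\le\ell(v')<\ell(x)$. In both cases $x'$ and $v'$ share a band. The first coordinates satisfy $x'_1\ge v_1\ge v'_1$ and $x'_1\ge-v_2\ge-v'_2$. The inequalities for the second coordinates follow because $\ell(x')\ge\ell(v')=\ell(\sigma(v'))$.

(2) Since $x'_2\ge x_2\ge v_2$, the assumption gives $x'_1>v_1$. Take $v'=(v_1,\;v_1+\max(\ell(v),\ell(x')))$. Either $\ell(v')=\ell(x')$, or $v'=v$ and $\ell(x)\le\ell(x')<\ell(v)$. So the bands agree. Also $v'_2=\max(v_2,\,v_1+\ell(x'))\le x'_2$, which gives $v'\le x'$. Finally, $-v'_1=-v_1\le x_2\le x'_2$, and therefore

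$$-v'_2\le-v_1-\ell(x')\le x'_2-\ell(x')=x'_1 .$$

This gives $\sigma(v')\le x'$.

Exchanging the two coordinates commutes with $\sigma$, negates $\ell$, and exchanges $K^+$ with $K^-$. This proves the last claim. ∎

### B.3 The bound

A *unit* is a pair of a mode $q$ and a band $\beta$. Its positions are the $(q,x)$ with $x\in\beta\cap I^2$. A unit is *active* if at least one of its positions is not final.

**Lemma B.4.** *There is a computable bound $N(n,m)$ such that $\nu(I)\le N(n,m)$ for every $m$-simple fan game with at most $n$ active units.*

*Proof.* The proof is by induction on $n$, for all $m$ simultaneously. If no unit is active, then every interval without thresholds is calm, so $N(0,m)=m$ works. For $n\ge1$, put

$$N'=N(n-1,\,m+e),\qquad R=(N'+1)\lambda_0,\qquad\lambda_1=50R(N'+1).$$

**Claim.** *Every interval of length $\lambda_1$ without thresholds contains a calm open interval of length $\lambda_0$.*

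The claim implies the lemma as follows. Suppose that an interval without thresholds contains $2c(\lambda_1)+3$ disjoint non-calm intervals. By (B.1), the first $c(\lambda_1)+1$ of them span an interval longer than $\lambda_1$, and so do the last $c(\lambda_1)+1$. The claim and Lemma B.2 then make the middle one calm, a contradiction. Hence one can take

$$N(n,m)=m+(m+1)\bigl(2c(\lambda_1)+2\bigr).$$

To prove the claim, suppose that $J$ is a counterexample. As $J$ contains no threshold, the unit of a position in $J^2$ determines whether it is final and, if so, its winner. At least one unit is active, since $J$ is not calm.

*Step 1. For every open interval $A\subseteq J$ of length $R$, each player wins a position of each active unit in $A^2$.*

Otherwise, apply Lemma 8 to $A^2$ and make the offending unit final with its constant winner. By Lemma A.1, this gives an $(m+e)$-simple fan game with the same solution on $A^2$ and at most $n-1$ active units. So $\nu(A)\le N'$. But $A$ contains $N'+1$ disjoint open intervals of length $\lambda_0$, none of which is calm.

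It follows that active units have no final positions in $J^2$.

*Step 2. Let $J_0$ be $J$ with a piece of length $R$ removed at each end. Suppose that a move from a non-final $(q,x)$ with $x\in J_0^2$ uses the cone $K$ and leads to a position $(q',x')$ won by the mover. Then*

$$K=\{0\},\qquad\text{or}\quad K=K^+\text{ and }\ell(x')<R,\qquad\text{or}\quad K=K^-\text{ and }\ell(x')>-R .$$

The mover wins every non-final $(q,y)$ with $y\in x'-K$. By Step 1, applied to the unit of $(q,x)$, the set $x'-K$ cannot contain $A^2$ for an open $A\subseteq J$ of length $R$.

Every cone other than $\{0\}$ and $K^\pm$ contains $[0,\infty)^2$ or $(-\infty,0]^2$. Then $x'-K\supseteq x-K$ contains such a square at one end of $J$, so these cones are excluded.

If $K=K^+$ and $\ell(x')\ge R$, then $x'-K\supseteq[x'_1,x'_2]^2$. Here $x'_1\le x_1$ and $x'_2\ge x_2$, with $x_1,x_2\in J_0$. So $[x'_1,x'_2]\cap J$ has length at least $R$, which is again impossible. The case $K=K^-$ is symmetric.

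*Step 3. An auxiliary game.*

Let $p$ be an active unit whose mode has the largest priority among the active units. Assume that this priority is even; otherwise exchange the players in what follows. Let $F$ be the middle fifth of $J$, which has length $10R(N'+1)$.

Form an auxiliary game by making all positions of $p$ final. Such a position is given to Control if Control wins it in the original game or if its point lies in $F^2$. All other positions of $p$ are given to Disturbance. Every position won by Control in the original game is then also won by Control in the auxiliary game.

Apply Lemma 8 to the auxiliary game on $F^2$. The result is $(m+e)$-simple and has at most $n-1$ active units. By the induction hypothesis, some open interval $D\subseteq F$ of length $10R$ is calm for the auxiliary game. By Step 1, Control wins *every* position of every active unit in $D^2$ in the auxiliary game.

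*Step 4. Copying a strategy through a mirror.*

Let $F^+$ be the closed interval obtained by extending $F$ by $R$ at each end. Call a point $x$ *short* if $|\ell(x)|\le R$, and *long* otherwise.

A *left run* is the following way for Control to play from a non-final $(q,x)$ with $x\in(F^+)^2$. Let $A$ be the open interval of length $R$ adjacent to $F^+$ on the left. Translate both coordinates so that the midpoint of $A$ is $0$. By Step 1, there is $v\in A^2$ in the band of $x$ such that Control wins $(q,v)$. Since $\sigma(v)\in A^2$ as well, $v\preceq x$.

Control maintains an imagined play from $(q,v)$, in which it follows a winning strategy. The imagined and real plays use the same edges, and their current points $v$ and $x$ satisfy $v\preceq x$.

- At its own turn, Control makes the imagined move and obtains the real move from Lemma B.3(1).
- If Disturbance moves to a position won by Control, then Control switches permanently to a winning strategy.
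- If Disturbance moves to a position $(q',x')$ that Disturbance wins, then $x'\notin v+K$, because every move from the imagined position leads to a position won by Control. The imagined move is obtained from Lemma B.3(2).

Moves with the cone $\{0\}$ are simply copied.

This is well defined as long as the coordinates of $x$ are at most $\sup F^+$. Indeed, $v\preceq x$ then confines the coordinates of both points to $[-\sup F^+,\sup F^+]$, which lies in $J_0$ by the choice of $\lambda_1$. So Step 2 applies, and only the cones $\{0\}$ and $K^\pm$ occur. Moreover, the two plays are always in the same unit. If the real play ends, then so does the imagined one, and Control wins both.

By Step 2 and the formulas for $\ell$ in Lemma B.3, the point $v$ stays short. Every real move that changes $x$ is therefore in $K^+$ with $\ell(x')\le R$, or in $K^-$ with $\ell(x')\ge-R$. This has two consequences.

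- (a) A short $x$ stays short, and each coordinate changes by at most $2R$ per move.
- (b) A long $x\in F^2$ stays in $F^2$ until it becomes short, and it then lies in $(F^+)^2$.

For (b), suppose that $\ell(x)>R$. Only moves in $K^-$ can change $x$, and they give $x_1\le x'_1\le x'_2+R$ and $x'_2\le x_2$. So both new coordinates lie in $[x_1-R,\,x_2+R]$, and they lie in $[x_1,x_2]$ if $x'$ is still long. The case $\ell(x)<-R$ is symmetric.

A *right run* is defined in the same way, with $A$ to the right of $F^+$ and the inequalities in $\preceq$ reversed. It is well defined as long as the coordinates of $x$ are at least $\inf F^+$.

*Step 5. Control wins every position of $p$ in $F^2$ in the original game.*

Control alternates between two phases.

The first phase starts at a position of $p$ in $F^2$. If the point is long, Control plays a left run until it is short, which is legitimate by (b). From the short point Control starts a new run. This is a left run if the first coordinate is at most the midpoint of $D$, and a right run otherwise. The phase ends as soon as a move of this run leads into $D^2$. By (a), any move that takes the first coordinate across the midpoint of $D$ leads into $D^2$. So the run stays within its permitted range.

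If the play has not ended, it is now at a position of an active unit in $D^2$. In the second phase, Control follows a winning strategy of the auxiliary game, which exists by Step 3. If that game ends, it does so in one of three ways.

- It ends at an originally final position, which Control wins.
- It ends at a position of $p$ that Control wins in the original game. Control then switches permanently to a winning strategy.
- It ends at a position of $p$ in $F^2$. Then the first phase starts again.

Consider an infinite play without a permanent switch. Each first phase contains at least one move. If there are infinitely many phases, then $p$ is visited infinitely often, and Control wins by the choice of $p$. If the last phase is a first phase, then the play eventually has the same sequence of modes as a winning imagined play. If it is a second phase, then the play is eventually a winning play of the auxiliary game. So Control wins in every case.

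Step 5 contradicts Step 1, and this proves the claim. ∎

*Proof of Proposition 10.* The number of units is bounded in terms of $|Q|$, $k$, and $\gamma$. So Lemma B.4 gives a computable bound $M\ge\nu(I)$. Put $t_0=\inf I$. While $t_i<\sup I$, let $t_{i+1}$ be the supremum of those $t\le\sup I$ for which $(t_i,t)$ is calm.

Failure of calmness is witnessed by two points, so every non-calm open interval has a non-calm compact subinterval. This shows that $(t_i,t_{i+1})$ is calm. It also shows that $t_{i+1}>t_i$, since otherwise there would be infinitely many disjoint non-calm intervals. The intervals $(t_0,t_2),(t_2,t_4),\dots$ are disjoint and not calm, so the process stops after at most $2M+1$ steps.

Thus $I$ is partitioned into at most $4M+3$ calm intervals, counting single points. On the square of each part, the winners depend only on the mode and the band. On the product of two different parts, Lemma B.1(2) applies. The thresholds for all these products, together with the finite $t_i$, describe the solution. ∎

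## Appendix C. Correctness of the planar algorithm

*Proof of Proposition 6.* Scale as in Section 4, and write points as $z+\xi$ with $z\in\mathbb Z^2$ and $\xi\in[0,1)^2$. Only finitely many $z$ occur among the points $x$, $x+u$, and $x+u+w$ with $x\in X$. Let $X_0=\mathbb R^2\setminus X$.

For each such $z$, each $j\in\{0,\dots,r\}$, and each automaton state $\rho$, there is a Control mode $(z,j,\rho)$ with the priority of $\rho$. It represents a state of $X_j$ whose label the automaton has just read. For $j\ge1$ there is also a Disturbance mode $[z,j,\rho]$ of least priority, which represents the point $x+u$.

Edges from $(z,j,\rho)$ to $[z',j,\rho]$ implement the displacements in $U_j$. Edges from $[z,j,\rho]$ to $(z',j',\rho')$ implement the displacements in $W_j$. Here $\rho'$ is the successor of $\rho$ under $L_{j'}$, and $\rho'=\rho$ if $j'=0$. By (1), each box in a move set is implemented by finitely many edges. Each point is implemented by edges with the cone $\{0\}$.

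A position in mode $(z,j,\rho)$ with $z+\xi\notin X_j$ is final and won by Control. This forces Disturbance to name the correct region. The remaining positions with $j=0$ are final and won by Disturbance. This forces Control to use admissible inputs. The lines and thresholds of the game are integer translates of the lines defining the regions. If none of these is slanted, add any rational slanted line to $\mathcal L$.

Let $\rho_j$ be the automaton state reached from the initial state by reading $L_j$. By construction, $z+\xi\in X_j$ belongs to $\mathcal{EC}_G(\varphi)$ exactly when Control wins at $\xi$ in mode $(z,j,\rho_j)$. ∎

*Proof of Theorem 7.* Around each crossing point $o$ of lines in $\mathcal L$, take an open square with centre $o$ and rational side that meets only lines through $o$. Make it so small that each of its four open quadrants is contained in $[0,1)^2$ or disjoint from it.

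The part of $[0,1]^2$ outside these squares is compact and contains no crossing. Refining a grid therefore finds a finite cover of it by boxes that each meet at most one line. Lemma 9 applies to the intersections of these boxes with $[0,1)^2$.

Each square consists of its centre, four open axis-parallel segments, and four open quadrants. The centre needs two thresholds. The segments meet no line, so Lemma 9 applies to them and to any quadrant that meets no line. On each remaining quadrant, Lemma 8 and the coordinates (2) give a $2(m+e)$-simple fan game. Its set $\mathcal K$ consists of logarithms of positive rationals, so geometric constants can be computed. Proposition 10 then bounds its solution, and returning to the original coordinates at most doubles the number of thresholds. The union of all these threshold sets, together with the endpoints of the sides of the boxes, has a computable size bound. ∎

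*Proof of Theorem 11.* Fix the lines, modes, edges, and priorities. Call a set $m$-simple if it is a union of $\Theta$-equivalence classes for some $\Theta$ with $|\Theta|\le m$. Such a set has a *code* consisting of $m$ real numbers and a finite table of bits. Membership is expressed by a formula of linear arithmetic in the point and the code.

The following statement is proved by induction on the size of $P\subseteq Q$.

> For every $m$, one can compute a formula of linear arithmetic that defines the solution, in terms of the codes of the final positions and their winners, for all $m$-simple games in which every position with mode outside $P$ is final.

This is immediate for $P=\emptyset$. Otherwise let $q\in P$ have the largest priority. Assume that this priority is even; if it is odd, exchange the players and take complements.

Let $\mathcal G$ be such a game. For $Z\subseteq[0,1)^2$, obtain $\mathcal G[Z]$ by making every non-final $(q,x)$ final, with Control winning exactly if $x\in Z$. Let $\Phi(Z)$ be the set of $x$ for which one of the following holds.

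- The position $(q,x)$ is final in $\mathcal G$ and won by Control.
- It is not final in $\mathcal G$, and Control can ensure that the next position is won by Control in $\mathcal G[Z]$.

Let $Z^*$ be Control's winning set in mode $q$ of $\mathcal G$.

If $Z\subseteq\Phi(Z)$, then $Z\subseteq Z^*$. To see this, let Control ensure the first step and then follow a winning strategy of $\mathcal G[Z]$. Whenever the play returns to a non-final position of mode $q$, its point lies in $Z$, and Control starts again. A play with infinitely many returns is won because of the priority of $q$. Any other play is won by the last strategy used.

By Lemma A.1, $\mathcal G[Z^*]$ has the same solution as $\mathcal G$, so $Z^*=\Phi(Z^*)$. By Theorem 7, $Z^*$ is $N$-simple for a computable $N$. Therefore

$$Z^*=\bigcup\{\,Z\mid Z\text{ is $N$-simple and }Z\subseteq\Phi(Z)\,\}.$$

For $N$-simple $Z$, the game $\mathcal G[Z]$ is $(m+N)$-simple, and its non-final positions have modes in $P\setminus\{q\}$. By the induction hypothesis its solution is definable from the codes, and hence so is $\Phi(Z)$. The displayed equation thus defines $Z^*$ in linear arithmetic. Quantifying over a code for $Z^*$ then defines the solution of $\mathcal G[Z^*]$, which is that of $\mathcal G$.

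Finally, take $P=Q$, substitute the rational codes of the given game, and eliminate quantifiers. ∎

## Appendix D. Undecidability in three dimensions

This appendix proves Theorem 5. Fix a two-counter machine for which it is undecidable, given $i$, whether the machine halts from the counter values $(i,0)$. Such a machine exists (Minsky, 1967).

### D.1 A multiplication game

Consider a finite directed graph without parallel edges and with at most two edges leaving each vertex. Each edge has a factor in $\{1,2,3,\frac12,\frac13\}$. Each vertex $v$ has an owner and an allowed set $A_v$, which is $(0,1]$ unless stated otherwise.

At a position $(v,s)$ with $s>0$, Control loses if $s\notin A_v$. Otherwise Control wins if $v$ is terminal. If $v$ is not terminal, its owner chooses an edge, and $s$ is multiplied by the factor of that edge. Control loses all infinite plays.

Represent the counter values $(i,j)$ by $s=2^{-i}3^{-j}$. An increment is an edge with factor $\frac12$ or $\frac13$, and the halting instruction is a terminal vertex.

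To test and decrement the first counter, Control claims either that it is zero, using factor $1$, or that it is positive, using factor $2$. Disturbance then either continues to the corresponding instruction or challenges the claim. After a challenge, Control must reach a terminal vertex with allowed set $\{1\}$. For a zero claim it may multiply by $3$ any number of times. For a positive claim it may first multiply by $2$ and then by $3$, each any number of times. By unique factorisation, Control survives a challenge exactly when its claim was true. The second counter is treated symmetrically.

Hence Control wins from the initial vertex $v_0$ with $s=2^{-i}$ if and only if the machine halts from $(i,0)$.

### D.2 The regions

Number the vertices $1,\dots,M$, and let $\Delta=\bar u-\bar w$. Choose positive rationals $\varepsilon$ and $\eta$ with

$$18\eta<\varepsilon,\qquad M\varepsilon+9\eta<\tfrac12\min(\bar w,\Delta).$$

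Give each edge a sign $\chi$. Two edges leaving the same Control vertex get opposite signs, and all other edges get $+1$. For each vertex $v$, and each edge $f$ from $v$ to $v'$ with factor $\alpha$ and sign $\chi$, define segments parametrised by $s\in(0,3]$:

$$\begin{aligned}
P_v(s)&=\varepsilon(v,v,v)+\eta s\,(1,-1,-1),\\
P'_f(s)&=\chi\Delta(1,1,0)+\varepsilon(v,v,v')+\eta s\,(1,-1,-\alpha),\\
P''_f(s)&=\chi\Delta(1,0,1)+\varepsilon(v',v,v')+\eta s\,(\alpha,-1,-\alpha).
\end{aligned}$$

By the choice of $\varepsilon$ and $\eta$, these segments are pairwise disjoint. For $s\le1$, the edge $f$ is traversed in three steps.

| Step | Normal $n$ | Free coordinate $\iota$ | Centre $\mu$ |
|---|---|---|---|
| $P_v(s)\to P'_f(s)$ | $\chi(1,1,0)$ | $3$ | $0$ |
| $P'_f(s)\to P''_f(s)$ | $\chi(0,-\alpha,1)$ | $1$ | $\chi\Delta$ |
| $P''_f(s)\to P_{v'}(\alpha s)$ | $\chi(-1,0,-1)$ | $2$ | $0$ |

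In each step, $n$ is orthogonal to both segments, and each coordinate $j\neq\iota$ changes by exactly $\Delta\operatorname{sign}(n_j)$. On both segments, coordinate $\iota$ is within $\bar w/2$ of $\mu$. Let $\omega$ be the constant value of $n\cdot x$ on the source segment, and define

$$H=\bigl\{\,y\;\big|\;n\cdot y\ge \omega+\Delta\|n\|_1,\ \ |y_\iota-\mu|\le\tfrac32\bar w\,\bigr\}.$$

This set is closed and disjoint from the source segment. For $x$ on that segment, the successor cube $x+u+[-\bar w,\bar w]^3$ lies in $H$ exactly when

$$u_j=\bar u\operatorname{sign}(n_j)\ \text{ for } j\ne\iota,\qquad\text{and}\qquad|x_\iota+u_\iota-\mu|\le\bar w/2 .$$

Such inputs exist, for instance with $u_\iota=0$, and they are admissible.

For any such input, the cube meets the plane $n\cdot y=\omega+\Delta\|n\|_1$ in one of its edges. On this edge $y_j=x_j+\Delta\operatorname{sign}(n_j)$ for $j\neq\iota$, and $y_\iota$ covers $[\mu-\bar w/2,\,\mu+\bar w/2]$. The target segment lies in the same plane. So the cube meets the target segment exactly in the point listed in the table.

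For a segment $P$ with outgoing steps, let $H_P$ be the union of their sets $H$, and let $N_P$ be the union of their target segments. If $P=P_v$ and Disturbance has two edges at $v$, then the two sets $H$ coincide, and the cube meets both targets. If Control has two edges at $v$, then the two sets are closed and disjoint. A cube contained in $H_P$ then lies in exactly one of them, chosen by the input, and meets only the corresponding target.

### D.3 The formula

Let $\hat P_v$ be the part of $P_v$ with $s\in A_v$, and let $\hat P=P$ for all other segments. With $P$ ranging over the segments that have outgoing steps, define

$$\begin{aligned}
\mathit{step}&=\bigvee_P\Bigl(\hat P\wedge\bigl(P\,\mathcal U\,(H_P\wedge N_P)\bigr)\Bigr),\\
\mathit{done}&=\bigvee_P\Bigl(\hat P\wedge\bigl(P\,\mathcal U\,(H_P\wedge\neg N_P)\bigr)\Bigr)\ \vee\bigvee_{v\text{ terminal}}\hat P_v,
\end{aligned}$$

and let $\varphi=\mathit{step}\ \mathcal U\ \mathit{done}$.

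A path that starts on $P\setminus\hat P$ violates $\varphi$. A path that starts on $\hat P_v$ with $v$ terminal satisfies it. For a path that starts on any other $\hat P$, the second state $x'$ has the following effect.

- If $x'\notin H_P\cup P$, the path violates $\varphi$.
- If $x'\in H_P\setminus N_P$, it satisfies $\varphi$.
- If $x'\in H_P\cap N_P$, it satisfies $\varphi$ exactly when its suffix from $x'$ does.

A path on which the third case occurs forever violates $\varphi$.

As in Lemma 12, the first case forces an enforcing controller to put the whole successor cube inside $H_P$. By Section D.2, the successors in $N_P$ then reproduce the moves of the multiplication game, with each choice made by the correct player. After any other successor, $\varphi$ is already satisfied, and the path can be continued because the model is deadlock-free.

Therefore the rational point $P_{v_0}(2^{-i})$ belongs to $\mathcal{EC}_G(\varphi)$ if and only if Control wins the multiplication game from $(v_0,2^{-i})$, that is, if and only if the machine halts from $(i,0)$. Neither $G$ nor $\varphi$ depends on $i$, so Theorem 5 follows. ∎
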